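\documentclass{article}
\usepackage{a4wide,amsfonts,amssymb,amsmath,amsthm,times}

\newtheorem{coroll}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{notation}{Notation}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\true}{\textsc{True}}
\newcommand{\false}{\textsc{False}}
\newcommand{\proba}{\mathrm{Pr}_{[m,n]}}
\newcommand{\lr}{\le_{\mathrm{lr}}}
\newcommand{\dom}{\trianglelefteq}

\title{Ranking 2-Xor functions: the most and least likely satisfiable functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A random conjunction of $m$ clauses $l\oplus l'$ on $n$ variables computes either $\false$ or a function that ties the variables into blocks. We ask how these satisfiable functions are ranked by their probabilities, and prove two comparison theorems for all $m$ and $n$. Among functions with the same number of solutions, the probability is monotone in the dominance order of the block sizes. If $g$ implies $f$, the ratio of the probability of $g$ to that of $f$ is nondecreasing in $m$. It follows that a most likely satisfiable function has at most one non-trivial block. For large $n$, the size of this block is $1$ until $m\approx1.063\sqrt n$, then jumps to about $0.788\,m$, and reaches $n$ at $m\approx1.011\,n$. We also identify a least likely satisfiable function and, for large $n$, the length from which the whole ranking respects logical implication.

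\bigskip
{\bf Keywords: 2-Xor expressions, probability of Boolean functions, connected multigraphs, dominance order, likelihood ratio order.}
\end{abstract}

\section{Introduction}

A random Boolean expression can be examined at two levels of detail. We may record only whether it is satisfiable, or we may record the function that it computes. For 2-Xor expressions with $m$ clauses on $n$ variables, the first level is well understood. Creignou and Daud\'e~\cite{CD99} located the threshold at $m/n=1/2$, and the critical window was described by Daud\'e and Ravelomanana~\cite{DR} and by Pittel and Yeum~\cite{PY}.

The second level belongs to quantitative logic, where a recurring theme is that random and/or trees favour simple functions~\cite{LS97,CFGG04}. De Panafieu, Gardy, Gittenberger and Kuba~\cite{PGGK} brought 2-Xor expressions into this setting. They showed that a satisfiable function splits the variables into blocks, and that its probability depends only on the block sizes. They expressed this probability through connected multigraphs and derived asymptotics for several families, among them functions with one or two blocks.

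These results evaluate one function at a time, and leave aside the order in which the functions stand. Which of two given functions is more likely? Which satisfiable function is the most likely of all? To our knowledge these questions have not been considered. An asymptotic equivalent cannot separate two nearly equal probabilities, so we look for exact inequalities. For all $m$ and $n$ we prove the following about satisfiable functions.
\begin{itemize}
\item The probability of each function is log-concave in $m$.
\item Among functions with the same number of solutions, the probability is monotone in the dominance order: more unequal blocks are more likely.
\item If $g$ implies $f$, the ratio of the probability of $g$ to that of $f$ never decreases with $m$.
\item One of the functions $x_1\sim\dots\sim x_k$ is a most likely one, and the largest optimal $k$ never decreases with $m$. For $m\ge n-1$, $\true$ is a least likely one.
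\end{itemize}
For large $n$ we then locate the optimal $k$. It leaves the value $1$ by a jump at $m\sim\tau\sqrt n$ and reaches $n$ at $m\sim\alpha_0n$, with explicit constants $\tau\approx1.063$ and $\alpha_0\approx1.011$. Finally, again for large $n$, a stronger satisfiable function is always at least as likely as a weaker one exactly from a length $m^*=\frac{\log2}{2}n(n-4)+O(1)$ onwards.

Several of our tools are borrowed. We count connected multigraphs by integrating over a polytope of Pitman and Stanley~\cite{PS}; up to a change of variables, this is a volume formula of Konvalinka and Pak~\cite{KP}. Log-concavity then comes from an inequality of Borell~\cite{Bo}. For connected simple graphs, log-concavity in the number of edges is known from matroid theory~\cite{Huh,Pappe}. The dominance theorem rests on an exchange of path tails in the manner of Gessel and Viennot~\cite{GV}. This method underlies the work of P\'etr\'eolle, Sokal and Zhu~\cite{PSZ} on coefficientwise inequalities, and the log-convexity of connected graph polynomials was raised as a question by Sokal~\cite{Sokal}.

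Section~\ref{sec:model} recalls the model and turns its probabilities into integrals. Section~\ref{sec:compare} establishes the comparison theorems. Section~\ref{sec:explicit} applies them to the two ends of the ranking and to long expressions, and Section~\ref{sec:discussion} lists what remains open.

\section{Boolean Functions and their Relations to Polytopes}\label{sec:model}

\subsection{2-Xor Expressions and Types of Functions}

We use the model of~\cite{PGGK}, with $n\ge2$. A random expression is a conjunction of $m$ independent clauses $l\oplus l'$, each uniform among the $4n^2$ ordered pairs of literals on $x_1,\dots,x_n$. We write $\proba(f)$ for the probability that it computes $f$. From now on, \emph{function} means a satisfiable function computed by some 2-Xor expression on these variables. Such a function is a conjunction of constraints $l\sim l'$, each requiring two literals to be equal.

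\begin{definition}
Two variables lie in the same \emph{block} of $f$ if their sum modulo $2$ is constant on the solutions of $f$. The \emph{type} of $f$ is the partition $\lambda=(\lambda_1\ge\dots\ge\lambda_q)$ of $n$ formed by the block sizes. Its \emph{rank} is $r(\lambda)=n-q$.
\end{definition}

A function with $q$ blocks has $2^q$ solutions. If $g$ implies $f$, every block of $g$ is a union of blocks of $f$.

\begin{definition}
For partitions of $n$, we write $\lambda\dom\mu$ (\emph{dominance order}) if $\lambda_1+\dots+\lambda_i\le\mu_1+\dots+\mu_i$ for all $i$. A \emph{transfer} replaces two parts $s\le t$ by $s-1$ and $t+1$, a zero part being discarded.
\end{definition}

It is classical that $\lambda\dom\mu$ if and only if a sequence of transfers leads from $\lambda$ to $\mu$~\cite{MOA}.

\begin{notation}
Let $c_k(z)$ be the exponential generating function, by length, of the sequences of edges of the complete graph on $k$ vertices that connect all these vertices. Repetitions are allowed, so $c_1=1$ and $c_2=e^z-1$. We set
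\[
H_\lambda(z)=e^{nz/2}\prod_i c_{\lambda_i}(z).
\]
\end{notation}

The next formula is that of~\cite[Section~3.3]{PGGK}, with the loops factored out.

\begin{proposition}\label{prop:basic}
A function of type $\lambda$ has probability
\[
P_m(\lambda):=\frac{m!}{n^{2m}}\,[z^m]H_\lambda(z).
\]
In particular $\proba(\true)=(2n)^{-m}$.
\end{proposition}

\begin{proof}
An expression computes $f$ if and only if all its clauses are implied by $f$ and, viewed as edges, connect each block. The clauses implied by $f$ are the $2n$ tautologies $l\oplus\bar l$ and four clauses for each pair of variables in a common block. So there are $m!\,[z^m]H_\lambda(4z)$ such expressions, out of $(4n^2)^m$.
\end{proof}

\begin{example}
For $n=4$ the values of $16^mP_m(\lambda)$ are as follows, with the largest of each row in bold.
\[
\begin{array}{c|ccccc}
m&(1,1,1,1)&(2,1,1)&(2,2)&(3,1)&(4)\\\hline
1&\mathbf{2}&1&0&0&0\\
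2&4&5&2&\mathbf{6}&0\\
3&8&19&18&60&\mathbf{96}\\
4&16&65&110&414&\mathbf{1704}
\end{array}
\]
\end{example}

\subsection{Connected Multigraphs as Integrals}

\begin{notation}
For $u\in\mathbb R^d$ let $|u|=u_1+\dots+u_d$. With the convention $u_0=0$, put
\[
Q_d=\{u\in\mathbb R^d:\ 0\le u_i\le u_{i-1}+1\text{ for }1\le i\le d\},
\qquad F_d(z)=\int_{Q_d}e^{z|u|}\,du,
\]
and $F_0=1$. We think of $u$ as a path that rises by at most one at each step.
\end{notation}

\begin{proposition}\label{prop:integral}
For $d\ge0$ we have $c_{d+1}(z)=d!\,z^dF_d(z)$. Consequently, with $r=r(\lambda)$ and $Q_\lambda=\prod_iQ_{\lambda_i-1}\subset\mathbb R^r$, we have $P_m(\lambda)=0$ for $m<r$, and for $m\ge r$
\begin{equation}\label{eq:integral}
P_m(\lambda)=\frac{\prod_i(\lambda_i-1)!}{n^{2m}}\cdot\frac{m!}{(m-r)!}\int_{Q_\lambda}\Big(\frac n2+|u|\Big)^{m-r}du>0 .
\end{equation}
\end{proposition}

\begin{proof}
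Consider the formal series $\Phi(t)=\sum_{k\ge0}e^{z\binom k2}t^k/k!$. It satisfies $\Phi'(t)=\Phi(e^zt)$, and $\log\Phi(t)=\sum_{k\ge1}c_kt^k/k!$ by the exponential formula. Put $W(x)=\Phi(e^{z(x+1)}t)/\Phi(t)$. Then $W(-1)=1$ and $W'(x)=zt\,e^{z(x+1)}W(x+1)$, so
\[
W(x)=1+zt\int_0^{x+1}e^{zy}W(y)\,dy .
\]
Iterating gives $[t^d]W(0)=z^dF_d$. On the other hand $W(0)=\Phi'(t)/\Phi(t)=\sum_{d\ge0}c_{d+1}t^d/d!$, which proves the first claim. Substitution into Proposition~\ref{prop:basic} gives the second.
\end{proof}

\begin{remark}
In the variables $e^{zu_i}$, the quantity $z^dF_d$ is the volume of a Cayley polytope, and the first claim is the formula of~\cite{KP} mentioned in the introduction.
\end{remark}

\section{Comparisons between Probabilities of Functions}\label{sec:compare}

In this section all power series in $z$ are nonzero and have nonnegative coefficients, written $A_j=[z^j]A$. We call $A$ \emph{log-concave} if its support is an interval and $A_j^2\ge A_{j-1}A_{j+1}$ for all $j$. We use two orders:
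\[
A\preceq B\iff A_j\le B_j\text{ for all }j,
\qquad
A\lr B\iff A_jB_i\le A_iB_j\text{ for all }i<j .
\]
The second is the \emph{likelihood ratio order}. It says that $B_j/A_j$ is nondecreasing, and it is unaffected by positive constant factors.

\subsection{Inequalities for Connected Multigraphs}

\subsubsection{Log-concavity}

We quote the following result of Borell~\cite{Bo}; see also~\cite[Theorem~3.1-bis]{FLM}.

\begin{fact}\label{fact:borell}
Let $\Omega\subset\mathbb R^d$ be a convex body and let $\varphi$ be concave on $\Omega$ and positive on its interior. Then $p\mapsto(p+1)\cdots(p+d)\int_\Omega\varphi^p$ is log-concave on $[0,\infty)$.
\end{fact}

Take $\varphi=|u|$ and divide by $(p+d)!$, whose reciprocal is a log-concave sequence. We see that
\begin{equation}\label{eq:lc}
\int_\Omega e^{z|u|}\,du\quad\text{is log-concave for every convex body }\Omega\subset[0,\infty)^d .
\end{equation}
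In particular every $F_d$ and every $c_k$ is log-concave.

\subsubsection{Moving a vertex between two components}

\begin{lemma}\label{lem:transfer}
For $1\le a\le b$ we have $F_aF_b\preceq F_{a-1}F_{b+1}$. Equivalently, for $2\le s\le t$,
\[
c_s\,c_t\preceq\frac{s-1}{t}\;c_{s-1}\,c_{t+1}.
\]
\end{lemma}

\begin{proof}
Let $(u,v)\in Q_a\times Q_b$. Let $i$ be the least index in $\{1,\dots,a-1\}$ with $u_{i+1}\le v_{i-1}+1$, and let $i=a$ if there is none. Define
\[
u'=(u_1,\dots,u_i,v_i,\dots,v_b),\qquad v'=(v_1,\dots,v_{i-1},u_{i+1},\dots,u_a).
\]
The choice of $i$ gives $v'\in Q_{a-1}$. To see that $u'\in Q_{b+1}$ we need $v_i\le u_i+1$. This is clear for $i=1$. For $i>1$, minimality gives $u_i>v_{i-2}+1\ge v_{i-1}\ge v_i-1$.

The index $i$ can be recovered as the least $j\ge1$ with $u'_{j+1}\le v'_{j-1}+1$. Indeed, this inequality fails for $j<i$ by minimality, and for $j=i$ it reads $v_i\le v_{i-1}+1$. So $(u,v)\mapsto(v',u')$ is an injection into $Q_{a-1}\times Q_{b+1}$. For each value of $i$ it is a permutation of the coordinates, so it preserves both Lebesgue measure and $|u|+|v|$. Integrating $(|u|+|v|)^j/j!$ gives the first inequality. The second follows from Proposition~\ref{prop:integral} with $a=s-1$ and $b=t-1$.
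\end{proof}

\subsubsection{Joining two components}

We call a family of series $(X_x)$, indexed by a real interval, \emph{increasing} if $X_x\lr X_y$ whenever $x\le y$.

\begin{lemma}\label{lem:lr}
\begin{enumerate}
\item[(a)] The relation $\lr$ is transitive, and $1\lr A$ for every $A$.
\item[(b)] Products of log-concave series are log-concave. If $A\lr B$ and $G$ is log-concave, then $AG\lr BG$. Hence a product of increasing families of log-concave series is increasing.
\item[(c)] Let $(X_x)$ be increasing, with integrable coefficients. Let $I,J$ be intervals of positive length with $\inf I\le\inf J$ and $\sup I\le\sup J$. Then $\int_IX_x\,dx\lr\int_JX_x\,dx$.
\end{enumerate}
\end{lemma}

\begin{proof}
Parts (a) and (b) are standard; see~\cite[Section~1.C]{SS}. The inequality in (b) is the Cauchy--Binet formula applied to the Toeplitz matrix of $G$, whose $2\times2$ minors are nonnegative.

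For (c), fix $i<j$ and put $D(A,B)=A_iB_j-A_jB_i$. By bilinearity we must show that the integral of $D(X_x,X_y)$ over $I\times J$ is nonnegative. The integral over $(I\cap J)^2$ vanishes by antisymmetry. On the rest of $I\times J$ we have $x\le y$, so the integrand is nonnegative.
\end{proof}

\begin{lemma}\label{lem:join}
For all $s,t\ge1$ we have $c_s\,c_t\lr c_{s+t-1}\lr c_{s+t}$.
\end{lemma}

\begin{proof}
For $x\ge0$, let $R_d(x)$ be defined like $F_d$, but with starting point $u_0=x$. For $0\le x<d+1$, let $L_d(x)$ be the integral of $e^{z|u|}$ over those $u\in Q_d$ that can be continued by $u_{d+1}=x$, that is, those with $u_d\ge x-1$. All these series are log-concave by~\eqref{eq:lc}. We have $R_0=L_0=1$ and
\[
R_{d+1}(x)=\int_0^{x+1}e^{zy}R_d(y)\,dy,\qquad
L_{d+1}(x)=\int_{\max(0,x-1)}^{d+1}e^{zy}L_d(y)\,dy .
\]
The family $(e^{zy})_{y\ge0}$ is increasing and log-concave, and the limits of integration are nondecreasing in $x$. By Lemma~\ref{lem:lr}(b,c) and induction on $d$, the families $R_d(x)$ and $L_d(x)$ are increasing in $x$.

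Let $a,b\ge1$. The family $X_x=L_a(x)\,e^{zx}R_{b-1}(x)$, for $0\le x<a+1$, is then increasing. Splitting a path of length $a+b$ at $u_{a+1}=x$ gives $\int_0^{a+1}X_x\,dx=F_{a+b}$. Since $L_a(x)=F_a$ for $x\le1$, we also have $\int_0^1X_x\,dx=F_aR_b(0)=F_aF_b$. Lemma~\ref{lem:lr}(c) yields
\[
F_aF_b\lr F_{a+b}.
\]
After multiplication by $z^{a+b}$, this is the first inequality for $s,t\ge2$. It is trivial if $s=1$ or $t=1$. Finally $1\lr c_2$ gives $c_k\lr c_kc_2\lr c_{k+1}$ for every $k$, which is the second inequality.
\end{proof}

\subsection{A Given Function, as the Expression Grows}

\begin{theorem}\label{th:logconcave}
For every function $f$, the sequence $m\mapsto\proba(f)$ is log-concave, and hence unimodal.
\end{theorem}

\begin{proof}
For $f=\true$ the sequence is geometric. Otherwise apply Fact~\ref{fact:borell} to~\eqref{eq:integral}, with $\Omega=Q_\lambda$, $\varphi=n/2+|u|$ and $p=m-r$. The factor $(p+1)\cdots(p+r)$ is exactly $m!/(m-r)!$.
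\end{proof}

\subsection{Functions with the Same Number of Solutions}

\begin{theorem}\label{th:dominance}
Let $\lambda\dom\mu$ be partitions of $n$ with the same number of parts. For every $m$,
\[
\frac{P_m(\lambda)}{\prod_i(\lambda_i-1)!}\le\frac{P_m(\mu)}{\prod_i(\mu_i-1)!}.
\]
In particular $P_m(\lambda)\le P_m(\mu)$, with strict inequality if $\lambda\ne\mu$ and $m\ge r(\lambda)$.
\end{theorem}

\begin{proof}
Pass from $\lambda$ to $\mu$ by transfers. No transfer increases the number of parts, and one with $s=1$ decreases it. So every transfer used has $2\le s\le t$. Multiply Lemma~\ref{lem:transfer} by $e^{nz/2}$ and by the series of the other blocks. This shows that the transfer multiplies the probability by at least $t/(s-1)>1$. It multiplies $\prod_i(\lambda_i-1)!$ by exactly $t/(s-1)$.
\end{proof}

Thus, among functions with $2^q$ solutions and for $m\ge n-q$, the most likely ones have $q-1$ singleton blocks. The least likely ones have block sizes that differ by at most one.

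\subsection{Functions Related by Implication}

\begin{theorem}\label{th:ratio}
Let $f$ and $g$ be functions such that $g$ implies $f$, and let $r$ be the rank of $f$. Then $\proba(g)/\proba(f)$ is nondecreasing in $m$ for $m\ge r$.
\end{theorem}

\begin{proof}
The type $\mu$ of $g$ is obtained from the type $\lambda$ of $f$ by repeatedly merging two parts. At each merge we multiply the inequality $c_sc_t\lr c_{s+t}$ of Lemma~\ref{lem:join} by the remaining factors, which are log-concave. Lemma~\ref{lem:lr} gives $H_\lambda\lr H_\mu$, and Proposition~\ref{prop:basic} concludes.
\end{proof}

\begin{notation}
For $1\le k\le n$, let $f_k$ be the function $x_1\sim\dots\sim x_k$, so that $f_1=\true$. Put $H_k(z)=e^{nz/2}c_k(z)$ and $h_k(m)=[z^m]H_k(z)$. Let $k(m)$ be the largest $k\le n$ that maximizes $h_k(m)$, or equivalently $\proba(f_k)$.
\end{notation}

\begin{coroll}\label{cor:mode}
For all $m$ and $n$, every most likely function has at most one block of size greater than one, and $f_{k(m)}$ is a most likely function. The sequence $k(m)$ is nondecreasing in $m$.
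\end{coroll}

\begin{proof}
The partition $(n-q+1,1,\dots,1)$ dominates all partitions of $n$ with $q$ parts, so the first sentence follows from Theorem~\ref{th:dominance}. If $k<k(m)$, then $f_{k(m)}$ implies $f_k$, and $h_{k(m)}(m)\ge h_k(m)>0$. By Theorem~\ref{th:ratio}, $h_{k(m)}(m')\ge h_k(m')$ for all $m'\ge m$. Hence $k(m')\ge k(m)$.
\end{proof}

\section{Explicit Rankings}\label{sec:explicit}

\subsection{The most likely function}

It remains to locate $k(m)$. The function
\[
\psi(x)=\log(2\sinh x)+x\coth x
\]
increases from $-\infty$ to $+\infty$ on $(0,\infty)$, with $\psi'\ge1$. Let $\zeta_0$ be its zero, and let $w_0$ be the root of $1-w=e^{-2w}$ in $(0,1)$. Put
\[
\alpha_0=\zeta_0\coth\zeta_0,\qquad \tau=\sqrt{\frac{\alpha_0\zeta_0}{w_0(1-w_0)}} .
\]
Numerically, $\zeta_0\approx0.18096$, $w_0\approx0.79681$, $\alpha_0\approx1.01089$ and $\tau\approx1.063$. For $m\ge\sqrt n$ we set
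\[
K=\frac{m+\sqrt{m^2-4\alpha_0\zeta_0n}}{2\alpha_0},\qquad w=\frac{\alpha_0K}{m}.
\]

\begin{theorem}\label{th:mode}
There is an absolute constant $C$ such that the following holds for all large $n$.
\begin{enumerate}
\item If $m\le\tau\sqrt n-C\log n$, then $k(m)=1$: $\true$ is the only most likely function.
\item If $\tau\sqrt n+C\log n\le m\le\alpha_0n$, then $|k(m)-K|\le C\sqrt{m\log m}$, and
\[
\proba(f_{k(m)})=n^{O(1)}\left(\frac{e^{-2w}}{2n(1-w)}\right)^m .
\]
\item If $m\ge\alpha_0n+C\sqrt{n\log n}$, then $k(m)=n$.
\end{enumerate}
\end{theorem}

\begin{remark}
Just after the jump, the block has size about $w_0m/\alpha_0\approx0.788\,m$. For $\sqrt n\ll m\le\alpha_0n$ its size is about $m/\alpha_0\approx0.989\,m$. So about one clause in a hundred is redundant in an expression computing the most likely function. For $m=\alpha n$ with fixed $0<\alpha\le\alpha_0$, we have $w=1-O(1/n)$, and the largest probability is $n^{O(1)}\big(\alpha^2/(2e^2\alpha_0\zeta_0)\big)^m$. Nothing happens to it at the satisfiability threshold $\alpha=1/2$.
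\end{remark}

We first derive two uniform estimates, and then prove the theorem in Sections~\ref{sec:jump} and~\ref{sec:single}.

\subsubsection{Uniform bounds}

The upper bound in the next lemma is known; it follows from~\cite[Theorem~1.1]{HS}. The lower bound adapts Pollak's circular argument for parking functions~\cite{FR}.

\begin{lemma}\label{lem:sinh}
For $k\ge1$ and $z>0$,
\[
\frac1k\Big(2\sinh\frac{kz}2\Big)^{k-1}\le c_k(z)\le\Big(2\sinh\frac{kz}2\Big)^{k-1}.
\]
\end{lemma}

\begin{proof}
Let $d=k-1\ge1$. The substitution $y_i=i-u_i$ maps $Q_d$ onto the set where $0\le y_1\le\dots\le y_d$ and $y_i\le i$. It turns $|u|$ into $\omega(y)=\sum_i(k/2-y_i)$. Summing over the $d!$ orderings of the coordinates gives
\[
c_k(z)=z^d\int_\Pi e^{z\omega(y)}\,dy,
\]
where $\Pi$ is the set of $y\in[0,k)^d$ having at least $j$ coordinates in $[0,j]$ for each $j=1,\dots,d$. The same expression with the whole cube in place of $\Pi$ equals $(2\sinh(kz/2))^d$. This is the upper bound.

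Let $y^{(j)}$ be obtained by subtracting $j$ modulo $k$ from each coordinate. If $y\notin\Pi$, then for some $j\le d$ at most $j-1$ coordinates lie in $[0,j]$, and so
\[
\omega(y^{(j)})\ge\omega(y)+j(k-1)-k(j-1)>\omega(y).
\]
Hence, among the $k$ rotations of any point, one that maximizes $\omega$ lies in $\Pi$. It follows that $e^{z\omega(y)}\le\sum_{j=0}^{k-1}\mathbf 1_\Pi(y^{(j)})\,e^{z\omega(y^{(j)})}$. Rotations preserve measure, so integrating over the cube gives the lower bound.
\end{proof}

Write $S_k(z)=e^{nz/2}(2\sinh(kz/2))^{k-1}$. The following argument is the one-variable case of the capacity bounds of Gurvits~\cite{Gu}.

\begin{lemma}\label{lem:coefficient}
For $m\ge1$ and $k\le m+1$,
\[
\frac1{ek\sqrt m}\,\inf_{z>0}\frac{S_k(z)}{z^m}\le h_k(m)\le\inf_{z>0}\frac{S_k(z)}{z^m}.
\]
\end{lemma}

\begin{proof}
The upper bound is immediate from Lemma~\ref{lem:sinh}. By Theorem~\ref{th:logconcave} the sequence $N_j=j!\,h_k(j)$ is log-concave, and $N_m>0$. With $\rho=N_{m+1}/N_m$ we therefore have $N_j\le N_m\rho^{j-m}$ for all $j$, and so $H_k(z)\le N_m\rho^{-m}e^{\rho z}$. At $z=m/\rho$ this gives
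\[
H_k(z)z^{-m}\le m!\,(e/m)^m\,h_k(m)\le e\sqrt m\,h_k(m).
\]
Finally $S_k(z)\le kH_k(z)$ by Lemma~\ref{lem:sinh}.
\end{proof}

\subsubsection{The jump and the intermediate range}\label{sec:jump}

Here we prove parts 1 and 2 of Theorem~\ref{th:mode}. Assume $\sqrt n\le m\le\alpha_0n$, and abbreviate $h_k(m)$ to $h_k$. Only sizes $k\le m+1$ have $h_k>0$. All implied constants are absolute, and $\gamma$ denotes a positive absolute constant that may change from line to line.

The roots of $\alpha_0x+\zeta_0n/x=m$ are $K=wm/\alpha_0$ and $K'=(1-w)m/\alpha_0$, and $w(1-w)=\alpha_0\zeta_0n/m^2$. Since $4\alpha_0\zeta_0<3/4$, we have
\[
w\ge\frac34,\qquad K\le\min(m,n),\qquad K'\le\frac K3,\qquad K'=\frac{\zeta_0n}{wm}\le\frac n{4m}.
\]

\paragraph{Large blocks.}
Put $U(x)=\zeta_0n/x-\alpha_0x+m\log\frac{x}{2\zeta_0}$. Since $2\sinh\zeta_0=e^{-\alpha_0}$, the choice $z=2\zeta_0/k$ in Lemma~\ref{lem:coefficient} gives $\log h_k\le U(k)+\alpha_0$. Now
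\[
U'(x)=-\alpha_0\,\frac{(x-K)(x-K')}{x^2}.
\]
On $[K/2,m+1]$ we have $(x-K')/x^2\ge\gamma/m$, and on $[K',K/2]$ the function $U$ is increasing. Therefore
\begin{equation}\label{eq:large}
\log h_k\le U(K)+\alpha_0-\gamma\,\frac{(k-K)^2}m\qquad(K'\le k\le m+1).
\end{equation}

This bound is nearly attained at $k_0=\lfloor K\rfloor$. Write $z=2x/k_0$, and regard $\log(S_{k_0}(z)z^{-m})$ as a function of $\log x$. Its derivative is
\[
nx/k_0+(k_0-1)\,x\coth x-m ,
\]
which is increasing, so the function is convex. At $x=\zeta_0$ this derivative is $O(1)$, because $n/K^2=O(1)$. The second derivative is at least $\gamma m$ for $|\log(x/\zeta_0)|\le1$. So the infimum is within $O(1/m)$ of the value at $x=\zeta_0$, which is $U(k_0)+\alpha_0=U(K)+O(1)$. Lemma~\ref{lem:coefficient} yields
\begin{equation}\label{eq:attained}
\log h_{k_0}\ge U(K)-O(\log n).
\end{equation}

\paragraph{Small blocks.}
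Let $2\le k\le K'$, so that $km/n\le1/4$ and $2\sinh(km/n)\le3km/n\le3/4$. Recall that $h_1=(n/2)^m/m!$. The choice $z=2m/n$ in Lemma~\ref{lem:coefficient} gives
\begin{equation}\label{eq:small}
h_k\le e\sqrt m\,\Big(\frac{3km}n\Big)^{k-1}h_1\le e\sqrt m\,h_1 .
\end{equation}
If moreover $m\le2\sqrt n$ and $n$ is large, then $h_k<h_1$. Indeed, the first factor multiplying $h_1$ in~\eqref{eq:small} is $O(n^{-1/8})$ when $k\le n^{1/8}$, and is at most $e\sqrt m\,(3/4)^{n^{1/8}-1}$ otherwise.

\paragraph{Comparison with $\true$.}
From $\alpha_0K=wm$ and $\zeta_0n/K=(1-w)m$ we get
\[
U(K)=m(1-2w)+m\log\frac{n}{2m(1-w)} .
\]
Stirling's formula then gives
\begin{equation}\label{eq:gap}
U(K)-\log h_1=m\,\delta(w)+O(\log n),\qquad\delta(w)=-2w-\log(1-w).
\end{equation}
We have $\delta(w_0)=0$, and $\delta'\ge2$ on $[3/4,1)$. As a function of $m$, the quantity $w$ is increasing and equals $w_0$ at $m=\tau\sqrt n$. It satisfies $dw/dm\ge\gamma/\sqrt n$ for $m\le2\sqrt n$. Hence $m\delta(w)$ has the sign of $m-\tau\sqrt n$, and its absolute value is at least $\gamma\,|m-\tau\sqrt n|$.

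Choose $C$ large. If $\sqrt n\le m\le\tau\sqrt n-C\log n$, then~\eqref{eq:large} and~\eqref{eq:gap} give $h_k<h_1$ for $k\ge K'$, and we have just seen the same for $2\le k\le K'$. So $k(m)=1$. Corollary~\ref{cor:mode} extends this to all smaller $m$, which proves part~1.

If $m\ge\tau\sqrt n+C\log n$, then~\eqref{eq:attained} and~\eqref{eq:gap} give $h_{k_0}>e\sqrt m\,h_1$. By~\eqref{eq:small}, $k(m)>K'$. Comparing~\eqref{eq:large} with~\eqref{eq:attained} now gives $(k(m)-K)^2=O(m\log m)$ and $\log h_{k(m)}=U(K)+O(\log n)$. Since $\proba(f_k)=(2n)^{-m}h_k/h_1$, part~2 follows from~\eqref{eq:gap}.\qed

\subsubsection{The single-block range}\label{sec:single}

We turn to part 3. Put $\varepsilon=\sqrt{(\log n)/n}$. For $m=\lfloor\alpha_0n\rfloor$ we have $K=n-O(1)$. By part~2 and Corollary~\ref{cor:mode}, there is a constant $C_0$ such that $k(m)\ge n-C_0\varepsilon n$ for all $m\ge\alpha_0n$. So it is enough to show, for $C$ large, that
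\[
h_{k+1}(m)>h_k(m)\qquad\text{whenever }\ n-C_0\varepsilon n\le k<n\ \text{ and }\ m\ge\alpha_0n+C\varepsilon n .
\]
We compare the generating functions at the point $z=\frac2n\big(\zeta_0+(C_0+5)\varepsilon\big)$, and then return to the coefficients through Theorem~\ref{th:ratio}.

Let $\sigma(x)=(x-1)\log(2\sinh(xz/2))$. For $n-(C_0+2)\varepsilon n\le x\le n$ and large $n$, we have $xz/2\ge\zeta_0+3\varepsilon$. Thus
\[
\sigma'(x)=\psi(xz/2)-O(1/n)\ge3\varepsilon-O(1/n).
\]
By Lemma~\ref{lem:transfer} with $s=t$, the numerical sequence $j\mapsto c_j(z)$ is log-convex. With $\ell=\lceil\varepsilon n\rceil$, Lemma~\ref{lem:sinh} therefore gives
\begin{equation}\label{eq:ratio}
\log\frac{H_{k+1}(z)}{H_k(z)}\ge\frac1\ell\log\frac{c_k(z)}{c_{k-\ell}(z)}\ge\frac{\sigma(k)-\sigma(k-\ell)-\log n}\ell\ge\varepsilon .
\end{equation}

Next we bound the tail of $H_{k+1}(z)$. For $y$ between $z$ and $ze^\varepsilon$,
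\[
\frac{yS_{k+1}'(y)}{S_{k+1}(y)}=\frac{ny}2+k\,\frac{(k+1)y}2\coth\frac{(k+1)y}2\le\alpha_0n+C_1\varepsilon n,
\]
where $C_1$ depends only on $C_0$. If $C\ge C_1+2$, Lemma~\ref{lem:sinh} gives
\[
\sum_{j>m}h_{k+1}(j)z^j\le e^{-\varepsilon m}H_{k+1}(ze^\varepsilon)\le n\,e^{-(C-C_1)\varepsilon^2n}H_{k+1}(z)\le\frac1nH_{k+1}(z).
\]
Suppose that $h_{k+1}(m)\le h_k(m)$. By Theorem~\ref{th:ratio}, $h_{k+1}(j)\le h_k(j)$ for every $j\le m$. Summing gives $(1-1/n)H_{k+1}(z)\le H_k(z)$, which contradicts~\eqref{eq:ratio} for large $n$.\qed

\subsection{The least likely function}

For $m\le n-2$ the single-block function $f_n$ has probability zero, so it is at the bottom of the ranking. As soon as it becomes attainable, $\true$ takes its place.

\begin{theorem}\label{th:least}
For all $n\ge2$ and $m\ge n-1$, every function $f$ satisfies $\proba(f)\ge\proba(\true)$.
\end{theorem}

\begin{proof}
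Every $f$ implies $\true$, so by Theorem~\ref{th:ratio} we may take $m=n-1$. Let $f$ have type $\lambda$ and rank $r$. Cayley's formula gives $c_k\succeq k^{k-2}z^{k-1}$, and $k^{k-2}\ge3^{\max(0,k-2)}$. Since $\sum_i(\lambda_i-2)=2r-n$, Proposition~\ref{prop:basic} gives
\[
\frac{\proba(f)}{\proba(\true)}\ge a_r:=3^{\max(0,2r-n)}\prod_{i=1}^r\frac{2(n-i)}n .
\]
For $r\le n/2$ every factor is at least $1$, which settles in particular the case $n=2$. For $n\ge3$, the sequence $a_r$ is log-concave on $\lceil n/2\rceil\le r\le n-1$, so it suffices to check the two endpoints. For odd $n$ we have $a_{(n+1)/2}\ge3(n-1)/n\ge1$. From $(n-1)!\ge(n/e)^{n-1}$ we get $a_{n-1}\ge\frac13(6/e)^{n-1}\ge1$.
\end{proof}

\subsection{Long expressions}

Theorem~\ref{th:dominance} compares only functions with equally many solutions. We now find the length from which this restriction can be dropped. It is decided by a single pair of types.

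\begin{theorem}\label{th:long}
For large $n$, let $m^*$ be the least $m\ge n-3$ with $P_m(n-2,2)\ge P_m(n-2,1,1)$. Then
\[
m^*=\frac{\log2}2\,n(n-4)+O(1),
\]
and the following statements are equivalent:
\begin{enumerate}
\item[(a)] $P_m(\lambda)\le P_m(\mu)$ for all partitions $\lambda\dom\mu$ of $n$;
\item[(b)] $\proba(f)\le\proba(g)$ for all functions $f,g$ such that $g$ implies $f$;
\item[(c)] $m\ge m^*$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $Y=e^{nz/2}c_{n-2}$. For $m\ge n-3$, the inequality defining $m^*$ reads
\begin{equation}\label{eq:last}
\frac{[z^m](e^z-1)Y}{Y_m}\ge1 ,
\end{equation}
and its left side is nondecreasing in $m$ by Theorem~\ref{th:ratio}.

Put $\beta=\frac n2+\binom{n-2}2=\frac12(n^2-4n+6)$. Then $m!\,Y_m=\beta^m\pi_1$ and $m!\,[z^m]e^zY=(\beta+1)^m\pi_2$. Here $\pi_1$ and $\pi_2$ are the probabilities that $m$ independent trials connect $n-2$ vertices, when a trial produces each given edge with probability $1/\beta$ and $1/(\beta+1)$ respectively, and otherwise produces nothing. For $m\ge n^2/4$ we have $m/(\beta+1)\ge1/2$, and a union bound over cuts gives
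\[
1-\pi_i\le\sum_{j\ge1}\big(n\,e^{-(n-2)/4}\big)^j=O(ne^{-n/4}).
\]
In this range,~\eqref{eq:last} becomes $m\log(1+1/\beta)+O(ne^{-n/4})\ge\log2$. It fails at $m=\lceil n^2/4\rceil$, since $1/2<\log2$. Hence $m^*>n^2/4$ and $m^*=\beta\log2+O(1)$.

Merging parts raises a partition in the dominance order, so (a) implies (b). If $m<n-3$, then (b) fails for $f=\true$ and $g=f_n$. If $n-3\le m<m^*$, it fails for $f=f_{n-2}$ and $g=f_{n-2}\wedge(x_{n-1}\sim x_n)$. So (b) implies (c).

Now assume (c). To prove (a) it suffices to treat one transfer $\lambda\to\mu$. By Theorem~\ref{th:dominance} we may assume that it replaces the parts $1$ and $t$ by $t+1$. If $\lambda=(n-1,1)$, the claim follows from part~3 of Theorem~\ref{th:mode}, because $m>n^2/4$. Otherwise $\lambda$ has at least three parts, so its rank $r$ is at most $n-3$. Repeated use of Lemmas~\ref{lem:lr} and~\ref{lem:join} gives
\[
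\prod_ic_{\lambda_i}\lr c_{r+1}\lr c_{n-2},\qquad\text{so}\qquad X:=H_\lambda\lr Y .
\]
Moreover $c_{t+1}\succeq c_2c_t$. This is an equality for $t=1$ and follows from Lemma~\ref{lem:transfer} for $t\ge2$. Thus $H_\mu\succeq(e^z-1)X$, and
\[
\frac{P_m(\mu)}{P_m(\lambda)}\ge\sum_{j=1}^m\frac1{j!}\frac{X_{m-j}}{X_m}\ge\sum_{j=1}^m\frac1{j!}\frac{Y_{m-j}}{Y_m}\ge1,
\]
where the last inequality is~\eqref{eq:last}.
\end{proof}

\section{Discussion}\label{sec:discussion}

The ranking of satisfiable 2-Xor functions changes on three scales. At $m\approx1.063\sqrt n$, $\true$ loses the first place. Near $m=n$ the two ends are exchanged: the single-block function has probability zero up to $m=n-2$, and is a most likely function about one percent later, when $\true$ is already last. At $m\sim\frac{\log2}2n^2$ the last conflict between probability and implication disappears.

The results can also be read without Boolean functions. Consider the random multigraph whose $m$ edges have independent uniform endpoints. By the count in Proposition~\ref{prop:basic}, its components form a given set partition of type $\lambda$ with probability $2^mP_m(\lambda)$. So we have also determined its most likely partition into components. This partition has a block of size proportional to $m$ as soon as $m\ge1.07\sqrt n$ and $m=O(n)$, long before a typical multigraph has a giant component.

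Three questions remain open. First, is $P_m(\mu)/P_m(\lambda)$ nondecreasing in $m$ for \emph{every} pair $\lambda\dom\mu$? This would contain Theorem~\ref{th:ratio} and, by Cayley's formula at $m=r(\lambda)$, the inequality $P_m(\lambda)\le P_m(\mu)$ of Theorem~\ref{th:dominance}. It would follow from $F_aF_b\lr F_{a-1}F_{b+1}$ for $1\le a\le b$, which we have not been able to prove. Second, the error terms in Theorem~\ref{th:mode} are probably not optimal. Third, for clauses with three or more literals the block structure is lost, and we do not know what the most likely function looks like.

\end{document}
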